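# Strong uniqueness in vector-valued approximation from Haar-spaces: A short genericity proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the uniform approximation of functions $f:[0,1]\to\mathbb R^d$ from a finite-dimensional Haar-space, where $\mathbb R^d$ carries a $p$-norm, $1<p<\infty$. A theorem of Still, stated with its proof omitted, asserts that the $C^q$-functions with a strongly unique best approximation form an open and dense set in the uniform norm. We give a short, self-contained proof that this set is dense and contains an explicit open and dense subset. The main step is one choice of a point in general position, followed by Carathéodory's theorem. We also show that the set itself is never open when $d\ge2$, so the printed statement needs this correction.

**Keywords and phrases:** vector-valued approximation, strong uniqueness, Haar-space, genericity

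**Mathematics Subject Classification:** 41A50, 41A52, 41A65, 90C34

## 1 Introduction

Let $I=[0,1]$ and $d\ge1$, and let $\|\cdot\|$ be the $p$-norm on $\mathbb R^d$, $1<p<\infty$. All spaces $C^q(I,\mathbb R^d)$, $0\le q\le\infty$, are given the norm
$$|||f|||=\max_{t\in I}\|f(t)\|.$$
Throughout, $U_n\subset C(I,\mathbb R^d)$ is a linear space of dimension $n\ge1$ which is a *Haar-space*. This means that every $f\in C(I,\mathbb R^d)$ has exactly one $u^*\in U_n$ with
$$|||f-u^*|||=\rho(f):=\min_{u\in U_n}|||f-u|||.$$
The best approximation $u^*$ is *strongly unique* if, for some $\kappa>0$ and all $u\in U_n$ near $u^*$,
$$|||f-u|||\ge|||f-u^*|||+\kappa\,|||u-u^*|||. \tag{1}$$
We are interested in the set
$$\mathcal F_+^q=\{f\in C^q(I,\mathbb R^d)\mid \text{the best approximation of $f$ is strongly unique}\}.$$

For $d=1$ this set is the whole space, by the theorem of Newman and Shapiro [7]. For general $d$, Still [11, Theorem 1] states that $\mathcal F_+^q$ is open and dense. He omits the proof as technical and refers to a modification of Blatt's construction [2] for complex approximation ($p=d=2$, $q=0$). Spagl [10] treats analytic functions.

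Taken literally, the openness assertion is false for $d\ge2$. We prove the density assertion under exactly the hypotheses of [11], and the openness assertion in the corrected form that $\mathcal F_+^q$ *contains* an open and dense set. This set consists of the functions whose optimality conditions require $n+1$ points. It is the class at which the sketch in [11] aims.

The construction sketched in [11] starts from optimality conditions for $f$ with too few points, and splits extremal points until there are $n+1$ of them. Our density argument does not start from such a system. Uniqueness alone shows that the nearly extremal functionals generate the dual of $U_n$ as a cone. One further functional in general position then yields all $n+1$ points at once. No algebraic characterization of vector-valued Haar-spaces is needed, and differentiability of $f$ plays no part. (This comparison, and our description of [2] and [10], rely on the account in [11] and not on the original texts.)

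Section 2 contains two preparatory lemmas, and Section 3 the genericity theorem. Section 4, which is not needed for that theorem, shows that the correction cannot be avoided.

## 2 Extremal functionals

Let $S$ be the unit sphere of $\|\cdot\|$, and let $y(x)$ be the gradient of the norm at $x\neq0$. The map $y$ is continuous and odd, and $y(ax)=y(x)$ for $a>0$. Define elements of the dual space $U_n'$ by
$$\ell_{t,x}(u)=y(x)^Tu(t),\qquad t\in I,\ x\ne0.$$
Convexity of the norm gives
$$\|x+u(t)\|\ge\|x\|+\ell_{t,x}(u)\qquad\text{for all }u\in U_n. \tag{2}$$

Suppose $|||f|||=1$. A point $t$ is *extremal* if $\|f(t)\|=1$. We put
$$L(f)=\{\ell_{t,f(t)}\mid t\text{ extremal}\},\qquad m_f(u)=\max_{\ell\in L(f)}\ell(u).$$
The set $L(f)$ is compact. We call $f$ *normalized* if $|||f|||=1$ and its best approximation is $0$. For any $f\notin U_n$, the scaled error $E_f=(f-u^*)/\rho(f)$ is normalized. Strong uniqueness holds for $f$ if and only if it holds for $E_f$.

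The first lemma contains the classical criteria of Kolmogorov and of Bartelt and McLaughlin (cf. [1], [5]). We include the proof.

**Lemma 1** *Let $|||f|||=1$. For each $u\in U_n$,*
$$|||f+u|||\ge1+m_f(u),\qquad |||f+su|||=1+s\,m_f(u)+o(s)\quad(s\downarrow0). \tag{3}$$
*The function $f$ is normalized if and only if $0\in\operatorname{conv}L(f)$. If $m_f(u)>0$ for all $u\ne0$, then $0$ is a strongly unique best approximation.*

**Proof:** The inequality is (2) at the extremal points. For small $s>0$, let $z_s=f(t_s)+su(t_s)$ be a value of $f+su$ of largest norm. By (2),
$$1\ge\|z_s-su(t_s)\|\ge|||f+su|||-s\,\ell_{t_s,z_s}(u).$$
As $s\downarrow0$, every limit point of $(t_s,z_s)$ has the form $(t,f(t))$ with $t$ extremal. This proves (3).

Thus $f$ is normalized if and only if $m_f\ge0$. By separation, this is equivalent to $0\in\operatorname{conv}L(f)$. For the last assertion take $\kappa=\min_{|||u|||=1}m_f(u)$. $\square$

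The second lemma provides points in general position. Its proof adapts Haar's construction of a function with two best approximations [6].

**Lemma 2** *For $u\in U_n\setminus\{0\}$, the closed set $\{(t,x)\in I\times S\mid\ell_{t,x}(u)=0\}$ is nowhere dense in $I\times S$.*

**Proof:** We may assume $|||u|||=1$. Suppose the set contains $J\times O$, where $J$ is a nonempty open interval and $O$ is a nonempty open subset of $S$. Fix $x\in O$. For $t\in J$, the function $s\mapsto\|x+su(t)\|$ has derivative $\ell_{t,x+su(t)}(u)=0$ for all small $|s|$. Since $\|\cdot\|^p$ is strictly convex, $u=0$ on $J$.

Take distinct points $t_0,\dots,t_n\in J$. The functionals $\ell_{t_i,x}$ are linearly dependent. So, for suitable signs $\sigma_i$, zero is a convex combination of the functionals $\sigma_i\ell_{t_i,x}=\ell_{t_i,\sigma_ix}$. Choose a continuous $\varphi:I\to[-1,1]$ which vanishes outside $J$ and satisfies $\varphi(t_i)=\sigma_i$. By Lemma 1, $\varphi x$ is normalized. But $|||\varphi x-u|||=1$, so $u$ is a second best approximation, a contradiction. $\square$

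## 3 The genericity theorem

Define
$$\mathcal G=\{f\in C(I,\mathbb R^d)\setminus U_n\mid 0\text{ is not a convex combination of $n$ or fewer elements of }L(E_f)\}.$$

We use Carathéodory's theorem in its two usual forms (cf. [4]). A point in the convex hull of a set is a convex combination of affinely independent elements of the set. A nonzero point in the convex cone generated by a set is a positive combination of linearly independent elements of the set.

By *peak functions* at finitely many distinct points $t_i$ we mean $C^\infty$-functions $\varphi_i:I\to[0,1]$ with disjoint supports, such that $\varphi_i(t)=1$ exactly when $t=t_i$. The supports can be taken arbitrarily small.

**Theorem 1** *Let $1<p<\infty$ and $0\le q\le\infty$, and let $U_n\subset C(I,\mathbb R^d)$ be a Haar-space. Then $\mathcal G\cap C^q(I,\mathbb R^d)$ is open and dense in $C^q(I,\mathbb R^d)$ with respect to $|||\cdot|||$, and it is contained in $\mathcal F_+^q$.*

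**Proof:** An open and dense set meets a dense subspace in a relatively open and dense set. By the Weierstrass theorem it therefore suffices to treat $q=0$.

*Strong uniqueness.* Let $f\in\mathcal G$. By Lemma 1, zero is a convex combination, with positive weights, of affinely independent functionals $\ell_i\in L(E_f)$. By the definition of $\mathcal G$ there are $n+1$ of them, so they span $U_n'$. If $\ell_i(u)\le0$ for all $i$, then all these numbers vanish, and $u=0$. Now apply the last assertion of Lemma 1.

*Openness.* Suppose $f_\nu\to f\in\mathcal G$ with $f_\nu\notin\mathcal G$. We may assume $f_\nu\notin U_n$. The best approximations of the $f_\nu$ have norm at most $2|||f_\nu|||$, and each of their limit points is a best approximation of $f$. Hence $E_{f_\nu}\to E_f$. For every $\nu$ there are extremal points $t_i^\nu$ of $E_{f_\nu}$, not necessarily distinct, and weights such that
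$$\sum_{i=1}^n\lambda_i^\nu\,\ell_{t_i^\nu,E_{f_\nu}(t_i^\nu)}=0,\qquad\lambda_i^\nu\ge0,\qquad\sum_{i=1}^n\lambda_i^\nu=1.$$
Along a subsequence the points and weights converge. The limiting relation contradicts $f\in\mathcal G$.

*Density.* The complement of $U_n$ is dense, and $\mathcal G$ is invariant under $f\mapsto af+u$ for $a>0$ and $u\in U_n$. So it is enough to approximate a normalized $f$. Fix $0<\varepsilon<1$ and consider the nonempty open set
$$N=\{(t,x)\in I\times S\mid\|x-f(t)\|<\varepsilon\}.$$

Let $u\in U_n$ with $0<|||u|||<\varepsilon/2$. By uniqueness, some value $z=f(t)+u(t)$ has $\|z\|>1$. Put $x=z/\|z\|$. Then $\|x-z\|=\|z\|-1\le|||u|||$, so $(t,x)\in N$. By (2),
$$\ell_{t,x}(u)=\ell_{t,z}(u)\ge\|z\|-\|f(t)\|>0.$$
Thus the open half-spaces $\{u\mid\ell_{t,x}(u)>0\}$, $(t,x)\in N$, cover the unit sphere of $U_n$. Let $F$ be the set of functionals belonging to a finite subcover. The convex cone generated by $F$ lies in no half-space, so it is all of $U_n'$.

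The subsets of $F$, including the empty one, span only finitely many proper subspaces of $U_n'$. Each of these annihilates some $u\ne0$. By Lemma 2 there is $(t_0,x_0)\in N$ such that $\ell_{t_0,x_0}$ lies in none of them. Write $-\ell_{t_0,x_0}$ as a positive combination of linearly independent elements of $F$. By our choice, exactly $n$ elements occur. We have found pairs $(t_i,x_i)\in N$ with
$$\ell_{t_0,x_0}+\sum_{i=1}^n\lambda_i\ell_{t_i,x_i}=0,\qquad\lambda_i>0,\qquad \ell_{t_1,x_1},\dots,\ell_{t_n,x_n}\text{ a basis of }U_n'. \tag{4}$$
A relation of this form persists under small changes of the $t_i$, so we may take $t_0,\dots,t_n$ distinct.

Choose peak functions $\varphi_i$ at the $t_i$ such that $\|x_i-f(t)\|<\varepsilon$ on the support of $\varphi_i$, and put
$$g=\sum_{i=0}^n\varphi_i\,x_i+\Big(1-\sum_{i=0}^n\varphi_i\Big)(1-\varepsilon)f.$$
Each $g(t)$ is a convex combination of vectors within $\varepsilon$ of $f(t)$, so $|||g-f|||\le\varepsilon$. Moreover $g(t_i)=x_i$, and $\|g(t)\|<1$ at all other points. Hence $L(g)$ consists exactly of the functionals in (4). By Lemma 1, $g$ is normalized. By (4), any $n$ of these functionals are linearly independent. Therefore $g\in\mathcal G$. $\square$

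Several ingredients have predecessors. The condition defining $\mathcal G$ corresponds to the references of maximal length in the complex theory [2], [10]. It is also the analogue of Nürnberger's condition for stable strong uniqueness in linear semi-infinite optimization ([8], see also [3]). For real-valued functions, Nürnberger and Singer [9] showed that a unique best approximation can be made strongly unique by a small change of the function. Choosing a direction outside finitely many subspaces before applying Carathéodory's theorem is a device familiar from proofs of Steinitz's theorem on interior points of convex hulls (cf. [4]).

## 4 The question of openness

**Theorem 2** *Under the assumptions of Theorem 1, let $d\ge2$.*

*(a) Neither $\mathcal F_+^q$ nor $\mathcal F_+^q\setminus U_n$ is open in $C^q(I,\mathbb R^d)$.*

*(b) If $U_n\subset C^q(I,\mathbb R^d)$, then the interior of $\mathcal F_+^q$ is exactly $\mathcal G\cap C^q(I,\mathbb R^d)$.*

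**Proof:** We begin with an observation. Suppose $h$ is normalized and $L(h)$ has at most $n$ elements. These are linearly dependent by Lemma 1, so they have a common zero $u\ne0$. Then (3) gives $|||h+su|||=1+o(s)$, and (1) fails for $h$.

(a) Take pairs $(t_i,x_i)\in I\times S$ as in (4), with distinct $t_i$, and $n$ further distinct points $\tau_1,\dots,\tau_n$. Since $nd>n$, there are vectors $b_j\in\mathbb R^d$, not all zero, with
$$\sum_j b_j^Tu(\tau_j)=0\qquad\text{for all }u\in U_n.$$
Discard the indices with $b_j=0$. Let $z_j$ maximize $b_j^Tx$ on $S$, with maximum $\mu_j>0$. The function $\mu_j\|x\|-b_j^Tx$ attains its minimum over $\mathbb R^d$ at $z_j$, so $b_j=\mu_jy(z_j)$. Thus $\sum_j\mu_j\ell_{\tau_j,z_j}=0$.

Choose peak functions $\varphi_i,\psi_j$ at the points $t_i,\tau_j$, with all supports disjoint, and put
$$f_a=\sum_j\psi_jz_j+a\sum_{i=0}^n\varphi_ix_i,\qquad0\le a\le1.$$
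These functions are of class $C^\infty$. By Lemma 1 they are normalized, and so lie outside $U_n$. For $a<1$ the only extremal points are the $\tau_j$, and the observation gives $f_a\notin\mathcal F_+^q$. On the other hand, $L(f_1)$ contains the functionals in (4), so $m_{f_1}(u)>0$ for $u\neq0$. Hence $f_1\in\mathcal F_+^q$. Since $f_a\to f_1$ as $a\uparrow1$, this proves (a).

(b) By Theorem 1 it remains to approximate each $f\in C^q(I,\mathbb R^d)\setminus\mathcal G$ by $C^q$-functions outside $\mathcal F_+^q$. If $f\in U_n$, take $f+\varepsilon f_0$ with $f_0$ from (a). Otherwise, zero is a convex combination of the functionals at $k\le n$ extremal points $\tau_1,\dots,\tau_k$ of $E_f$. For $0<\varepsilon<1$, the $C^q$-function
$$h_\varepsilon(t)=\Big(1-\varepsilon\prod_{j=1}^k(t-\tau_j)^2\Big)E_f(t)$$
has exactly these extremal points, with unchanged values there. It is normalized by Lemma 1. By the observation, $u^*+\rho(f)h_\varepsilon\notin\mathcal F_+^q$, and these functions tend to $f$ as $\varepsilon\downarrow0$. $\square$

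For a concrete example, let $p=d=n=2$ and let $U_2$ be the Haar-space of constant functions. The circle $f(t)=(\cos2\pi t,\sin2\pi t)^T$ satisfies $|||f-c|||=1+\|c\|$, so its best approximation $0$ is strongly unique. The nearby ellipses $(\cos2\pi t,\,b\sin2\pi t)^T$, $0<b<1$, are normalized and have only two extremal functionals. Their best approximations are therefore not strongly unique.
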